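\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,indentfirst}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\pf}{\noindent\textbf{Proof} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{\bf Doubly robust estimation of average treatment effect\\ under arbitrary model structures:\\ when is the efficiency bound attainable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
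\maketitle

\begin{abstract}
We ask which pairs of working models admit a doubly robust estimator of the average treatment effect that is root-$n$ consistent and efficient, in the classical sense of a limit at every fixed distribution. The working models are arbitrary measurable families of bounded functions. Neither the misspecified function nor the covariate distribution is assumed to have any structure. We attach to each model an exponent $\alpha\in[0,\infty]$, defined by infinite trees of shattered sets, and obtain three results. Firstly, the best exponent of convergence of a doubly robust estimator is exactly $\min\{1/2,1/\alpha\}$, where $\alpha$ is the larger exponent of the two models. If $\alpha<2$, one estimator attains the semiparametric efficiency bound whichever model is misspecified. If $\alpha>2$, every estimator fails to be root-$n$ consistent at some fixed distribution. Secondly, the trees determine exactly when convergence must be arbitrarily slow. Thirdly, the best exponent for learning a function of the model is $1/(2+\alpha)$. Hence, apart from the boundary case, root-$n$ double robustness is possible if and only if each working model can be learned faster than $n^{-1/4}$.

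\vspace{.08in}\noindent
{\bf Keywords:} Average treatment effect; Doubly robust estimation; Misspecification; Pointwise rate of convergence; Semiparametric efficiency bound
\end{abstract}

\section{Introduction}
Doubly robust (DR) estimation of the average treatment effect (ATE) combines a working model for the propensity score (PS) with one for the outcome regression (OR), and is meant to succeed when either is correct. See \cite{rrz}. Guo, Ye, Fan and Zhu \cite{guo} compared the nine combinations of parametric, single-index and nonparametric models through their normal limits at a fixed distribution. With one model globally misspecified, they recover the efficiency bound of \cite{hahn} when the other function is fitted by a full-dimensional kernel smoother. In their remaining cases the variance may be larger or smaller. Many other structures are in use, and some structure is indispensable: without it no rate of convergence can be guaranteed, even at a fixed distribution. See \cite{ritovbickel} and \cite{coda}.

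This paper carries out the comparison for all combinations of structures, and for all estimators. We keep the pointwise asymptotics of \cite{guo}, which is the usual language of semiparametric theory. Minimax lower bounds do not answer the resulting question, because their least favourable distributions change with the sample size. For instance, the model of all infinitely differentiable functions on a cube admits no uniformly consistent estimator, but it admits one that is efficient at every distribution. What decides the question is the tree exponent $\alpha$ defined in Section~2. We prove the following.

\begin{itemize}
\item If both working models have $\alpha<2$, there is a DR estimator that attains the efficiency bound, with a consistent variance estimator, whenever either model is correct.
\item If one of them has $\alpha>2$, no DR estimator is root-$n$ consistent. For continuous models on a cube this remains so when the covariates are required to have a density.
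\item The best exponent of convergence is $\min\{1/2,1/\alpha\}$ for every model. It is the same whether the model is used for the PS or for the OR, and a DR combination has the smaller of its two exponents. We also characterize the combinations that admit no rate at all.
\item The best exponent for learning a function of the model is $1/(2+\alpha)$. The familiar exponent $1/4$ is therefore necessary for root-$n$ double robustness, for each model individually.
\end{itemize}
The following table lists some cases on $[0,1]^d$. No bound on any norm is imposed.

\begin{center}
\begin{tabular}{lccc}
\toprule
Structure & $\alpha$ & Best exponent & Bound attainable\\
\midrule
Logistic or linear & $0$ & $1/2$ & yes\\
Single index, $s$-H\"older link & $1/s$ & $\min\{1/2,s\}$ & if $s>1/2$\\
Nonparametric, $s$-H\"older & $d/s$ & $\min\{1/2,s/d\}$ & if $s>d/2$\\
Single index, continuous link & $\infty$ & no rate & no\\
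\bottomrule
\end{tabular}
\end{center}

For H\"older balls and regular designs the threshold $s=d/2$ is known, see \cite{robins09} and \cite{liu}. Efficient estimation with a convex Donsker OR model is treated in \cite{hw}. The closest positive results are \cite{gu1} and \cite{gu2}. They allow any class of small localized Rademacher complexity, with separate constructions according to which function is easier to learn. Their lower bounds are minimax bounds for worst-case classes. DR inference under additional conditions on the fitted functions is developed in \cite{benkeser}, \cite{bonvini} and \cite{vdl}, and shattering enters minimax bounds with a known PS in \cite{mou}. Our trees are a scale-sensitive version of those introduced in \cite{bousquet} for noiseless classification. See \cite{attias} for noiseless regression, and \cite{antos} for pointwise lower rates in smooth regression. We know of no earlier characterization of pointwise rates for the ATE over general models.

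Section~2 gives the setting, the trees and the estimator. Section~3 states the theorems, Section~4 applies them to particular structures, and Section~5 discusses their limits. All proofs are in the Appendix.

\section{Doubly Robust Estimation}

\subsection{Notation and setup}
Let $X$ be a covariate in a Polish space $\cX$, let $D\in\{0,1\}$ be the treatment, and let $Y=Y(D)$, where $Y(1),Y(0)$ are the potential outcomes. We observe $n$ independent copies of $(X,D,Y)$. Put $p(x)=P(D=1|X=x)$ and $m_j(x)=\E[Y(j)|X=x]$. The target is $\Delta=\E[m_1(X)-m_0(X)]$. Fix $c\in(0,1/2)$. The next three assumptions are in force throughout.

\begin{assumption}
(Unconfoundedness) Given $X$, the pair $(Y(1),Y(0))$ is independent of $D$.
\end{assumption}
\begin{assumption}
The outcomes lie in $[0,1]$, and $p,m_1,m_0$ take values in $[c,1-c]$.
\end{assumption}
\begin{assumption}
A working model is a nonempty family $\cH=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto f_\theta(x)\in[c,1-c]$ is Borel.
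\end{assumption}

\noindent For bounded outcomes the condition on $m_1,m_0$ can be met by rescaling. The efficient influence function and the efficiency bound are
$$\Phi=m_1(X)-m_0(X)-\Delta+\frac{D\{Y-m_1(X)\}}{p(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-p(X)},\qquad \Sigma_1=\E\Phi^2.$$

Let $\cP_{PS}(\cH)$ consist of all distributions with $p\in\cH$, and $\cP_{OR}(\cH)$ of all those with $m_1,m_0\in\cH$, up to null sets. Everything else is unrestricted, including the law of $X$. We call $\cH$ \emph{correct} at $P$ if $P$ belongs to either set. A DR estimator for the PS model $\cG$ and the OR model $\cF$ has to work on
$$\cP_{DR}(\cG,\cF)=\cP_{PS}(\cG)\cup\cP_{OR}(\cF).$$
Estimators are universally measurable. A rate $r_n>0$ is \emph{attainable} on $\cP$ if some estimator $T_n$ satisfies $T_n-\Delta=O_p(r_n)$ at each fixed $P\in\cP$. We write $\kappa(\cP)$ for the supremum of the $\kappa\in[0,1/2]$ such that $n^{-\kappa}$ is attainable.

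Recall that $\cH$ shatters $x_1,\dots,x_N$ with margin $\gamma$ if there are thresholds $s_1,\dots,s_N$ such that, for each $\sigma\in\{\pm1\}^N$, some $f\in\cH$ satisfies
\begin{equation}\label{margin}
\sigma_i\{f(x_i)-s_i\}\ge\gamma,\qquad i=1,\dots,N.
\end{equation}
The supremum of such $N$ is $\fat(\gamma;\cH)$. A \emph{gauge} is a nondecreasing map $h$ of $\{1,2,\dots\}$ into itself. Given $h$, a \emph{query of order $k$} consists of an integer $j\ge1$ and $N=kh(j)$ points with thresholds. A function $f$ \emph{gives the answer} $\sigma$ to the query if (\ref{margin}) holds with $\gamma=2^{-j}$.

\begin{definition}
An $h$-tree of $\cH$ is an infinite rooted tree with two properties. Each node at depth $k=1,2,\dots$ carries a query of order $k$ and has one child for each sign vector. For every infinite branch, some $f\in\cH$ gives all the answers along that branch. The tree exponent is
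$$\alpha(\cH)=\inf\big\{a>0:\ \cH\text{ has no $h$-tree for }h(j)=\lceil2^{aj}\rceil\big\},\qquad\inf\emptyset=\infty.$$
\end{definition}

\noindent A tree expresses that the model stays complex after any finite number of its queries have been answered.

\subsection{Estimation procedure}
The estimator takes a finite or countable list of working models $\cH_l$ and gauges $h_l$.

\begin{assumption}\label{list}
For each $l$, the model $\cH_l$ has no $h_l$-tree.
\end{assumption}

Firstly, each model supplies vectors that approximate its members on the sample.

\begin{lemma}\label{nets}
Suppose that $\cH$ has no $h$-tree. There are a countable set $\Pi$, and numbers $n_\pi\ge2$ and $C_\pi$ for $\pi\in\Pi$, with the following properties.

(a) For $n\ge n_\pi$ and $1\le j\le\log_2n$ there is a set $\cN_{\pi,j}\subset(2^{-j}\mathbb Z\cap[0,1])^n$ with at most $\exp\{C_\pi h(j)\log^2n\}$ elements. It is a universally measurable function of $(x_1,\dots,x_n)$.

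(b) For each $f\in\cH$, the space of sequences $(x_1,x_2,\dots)$ is covered by universally measurable sets $E_\pi(f)$, $\pi\in\Pi$. The set $E_\pi(f)$ is invariant under finite permutations of the coordinates after $n_\pi$. On it, for all $n$ and $j$ as in (a), some $z\in\cN_{\pi,j}$ has $\max_{i\le n}|z_i-f(x_i)|\le3\cdot2^{-j}$.
\end{lemma}

Secondly, these vectors define tests of a sequence of forecasts. Consider the treated arm. For unit $i$ we will forecast $(c/p(X_i),m_1(X_i))$ by a point $q=(q_1,q_2)$ of $B=[c,1]\times[0,1]$. A \emph{test} is a vector $u=(u_1,\dots,u_n)$ of continuous maps $u_i:B\to[-1,1]$. Put $z_i^*=c/\max(z_i,c)$. Number the pairs $(l,\pi)$ by $\iota=1,2,\dots$. For each pair with $n_\pi\le n$ and each $j\le\log_2n$, use the tests
\begin{equation}\label{tests}
z_i^*-q_1,\qquad z_i-q_2,\qquad z_i^*-y_i^*,\qquad z_i-y_i\qquad(z\in\cN_{\pi,j},\ y\in\cN_{\pi,j-1}),
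\end{equation}
omitting the last two when $j=1$. Divide a total weight $2^{-\iota-1}/n$ equally among them. Next, let $\varphi_1,\varphi_2,\dots$ list the simple functions with rational values in $[0,1]$ over a countable algebra that generates the Borel sets of $\cX$. Add the tests $\varphi_r(X_i)-q_1$ and $\varphi_r(X_i)-q_2$, each with weight $2^{-r-2}$. The weights $\omega_u$ of all tests sum to at most 1.

Thirdly, the forecasts $(\hat w_i,\hat m_i)$ are computed in order, by the defensive forecasting principle of \cite{vovk}. Write
$$\hat u_i=u_i(\hat w_i,\hat m_i),\qquad R_{i1}=c-D_i\hat w_i,\qquad R_{i2}=D_i(Y_i-\hat m_i).$$
Let $\psi(y)=e^{-y^2/2}\sinh y$, and let $G_n$ be the $N(0,n)$ law. For $t=1,2$ define
\begin{equation*}
\begin{split}
W_{it}(u,\lambda)&=\exp\Big\{\sum_{k\le i}\big(\lambda\hat u_kR_{kt}-\lambda^2\hat u_k^2/2\big)\Big\},\\
U_{it}(q)&=\sum_u\omega_u\int W_{i-1,t}(u,\lambda)\,\psi(\lambda u_i(q))\,dG_n(\lambda).
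\end{split}
\end{equation*}
Since $W_{it}\le e^{n/2}$ and $|\psi|\le1$, the map $U_i=(U_{i1},U_{i2})$ is continuous. By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q+U_i(q)$ on $B$ has a fixed point. We take the lexicographically smallest one as $(\hat w_i,\hat m_i)$. This is a measurable choice. It uses all covariates, but only the treatments and outcomes of the units before $i$.

Set $\hat p_{1i}=c/\hat w_i$ and $\hat m_{1i}=\hat m_i$. Repeating the construction with $1-D_i$ in place of $D_i$, and with $z_i^*=c/\max(1-z_i,c)$, gives forecasts $\hat p_{0i}$ of $1-p(X_i)$ and $\hat m_{0i}$ of $m_0(X_i)$. The estimator has the usual DR form
\begin{equation}\label{est}
\hat\Delta=\frac1n\sum_{i=1}^n\left\{\hat m_{1i}+\frac{D_i(Y_i-\hat m_{1i})}{\hat p_{1i}}-\hat m_{0i}-\frac{(1-D_i)(Y_i-\hat m_{0i})}{\hat p_{0i}}\right\}.
\end{equation}
Let $\hat\Sigma$ be the sample variance of its summands.

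\section{Asymptotic distributions and attainable rates}
We first give the behaviour of (\ref{est}), then the matching impossibility results, and then their consequences.

\begin{theorem}\label{upper}
Suppose that Assumption \ref{list} holds and that some listed model, with gauge $h$, is correct at $P$.

(a) If $h(j)=O(4^jj^{-5})$, then
$$\sqrt n(\hat\Delta-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\Phi_i+o_p(1)\xrightarrow{d}N(0,\Sigma_1),\qquad\hat\Sigma\xrightarrow{p}\Sigma_1.$$

(b) If $h(j)=O(2^{aj})$ with $a>2$, then $\hat\Delta-\Delta=O_p(n^{-1/a}\log n)$.

(c) For any gauge, $\hat\Delta-\Delta=O_p(r_n)$ for a sequence $r_n\to0$ that depends only on $h$.
\end{theorem}

\begin{remark}
The estimator is not told which model is correct, or whether it describes the PS or the OR. The other function may be any measurable function allowed by Assumption 2. In (a) the variance is $\Sigma_1$ under either kind of misspecification, in contrast with Theorems 2 and 3 of \cite{guo}. The usual Wald interval is thus valid at each such distribution with $\Sigma_1>0$.
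\end{remark}

\begin{theorem}\label{lower}
Let $\cP$ be either $\cP_{PS}(\cH)$ or $\cP_{OR}(\cH)$.

(a) Let $0<\kappa\le1/2$. If $\cH$ has an $h$-tree and $2^{j/\kappa}j^{3+3/\kappa}=O(h(j))$, then $n^{-\kappa}$ is not attainable on $\cP$.

(b) If $\cH$ has an $h$-tree for every gauge $h$, then no rate $r_n\to0$ is attainable on $\cP$.

(c) Suppose that $\cX=[0,1]^d$, that the members of $\cH$ are continuous and that $\alpha(\cH)>2$. Then $n^{-1/2}$ is not attainable even on the part of $\cP$ where $X$ has a Lebesgue density.
\end{theorem}

\begin{remark}
The distribution at which an estimator fails does not depend on $n$. At the root-$n$ threshold the two theorems differ only by a power of $j$, the logarithm of the inverse margin. Absence of a tree for a gauge of order $4^jj^{-5}$ gives efficiency, and presence of a tree for $4^jj^9$ excludes root-$n$ consistency.
\end{remark}

\begin{theorem}\label{main}
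For every working model, $\kappa(\cP_{PS}(\cH))=\kappa(\cP_{OR}(\cH))=\min\{1/2,1/\alpha(\cH)\}$. For every pair of working models,
$$\kappa(\cP_{DR}(\cG,\cF))=\min\Big\{\frac12,\frac1\alpha\Big\},\qquad\alpha=\max\{\alpha(\cG),\alpha(\cF)\}.$$
If $\alpha<2$, one estimator attains $\Sigma_1$ at every distribution of $\cP_{DR}(\cG,\cF)$. If $\alpha>2$, none is root-$n$ consistent at all of them. Some rate $r_n\to0$ is attainable on $\cP_{DR}(\cG,\cF)$ if and only if each of $\cG$ and $\cF$ lacks an $h$-tree for some gauge $h$.
\end{theorem}

\begin{remark}
If the functions of both models take values in a fixed finite set, there are only two cases: the bound is attainable everywhere, or no rate is attainable. To see this, suppose that one model has a tree for $h\equiv1$. Moving each threshold midway between consecutive values gives all queries a common margin $2^{-j_*}$. For any gauge $h$, we obtain a query of order $k$ below a given node by descending to depth at least $kh(j_*)$ and fixing the answers at the surplus points. So the model has a tree for every gauge.
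\end{remark}

The tree exponent also has a direct statistical meaning. Consider independent copies of $(X,Y)$ with $Y\in[0,1]$ and $\E[Y|X]=f(X)$ for some $f\in\cH$. Let $\tau(\cH)$ be the supremum of the $\tau\in[0,1/2]$ for which some estimator satisfies $\|\hat f-f\|_{L^2(P_X)}=O_p(n^{-\tau})$ at every such distribution.

\begin{theorem}\label{learn}
For every working model, $\tau(\cH)=1/\{2+\alpha(\cH)\}$. Consequently,
$$\kappa(\cP_{DR}(\cG,\cF))=\min\Big\{\frac12,\frac{\tau}{1-2\tau}\Big\},\qquad\tau=\min\{\tau(\cG),\tau(\cF)\}.$$
An efficient DR estimator exists if $\tau>1/4$, and no root-$n$ consistent DR estimator exists if $\tau<1/4$.
\end{theorem}

\begin{remark}
In \cite{dml}, the exponent $1/4$ is a sufficient condition for a particular estimator when both functions are learned. If one model is wrong, the product bound used there gives only the exponent $\tau$. Theorem \ref{learn} shows that $\min\{1/2,\tau/(1-2\tau)\}$ can always be reached, and that no special feature of the models allows more.
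\end{remark}

\section{Investigation of particular structures}
For continuous functions the exponent can be computed without constructing trees.

\begin{proposition}\label{cont}
Suppose that the members of $\cH$ are continuous. Then $\alpha(\cH)$ is the infimum of the $a>0$ such that $\cH$ is a countable union of classes with $\fat(\gamma)=O(\gamma^{-a})$. Also, $\cH$ lacks a tree for some gauge if and only if it is a countable union of classes with $\fat(\gamma)<\infty$ for all $\gamma>0$.
\end{proposition}

\subsection{The nine combinations}
Logistic and linear models, truncated to $[c,1-c]$, have bounded shattering dimension, so $\alpha=0$.

The $s$-H\"older functions on $[0,1]^d$ form a countable union of balls, each with $\fat(\gamma)=O(\gamma^{-d/s})$. They also form a complete metric space under the H\"older norm. By Baire's theorem, in any countable decomposition the closure of one class contains a H\"older ball. Bump functions show that such a ball shatters a number of points of order $\gamma^{-d/s}$. Hence $\alpha=d/s$.

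Single-index functions with an unknown unit index and a link of bounded $s$-H\"older norm have supremum norm entropy $O(\gamma^{-1/s})$. The model with all $s$-H\"older links also contains the univariate H\"older class, so $\alpha=1/s$. If the link is only required to be continuous, Baire's theorem in the supremum norm shows that no rate is attainable. Together with Theorem \ref{main}, these facts give the table in Section~1.

\subsection{Two models with one parameter}
Let $\cX=\mathbb R$ and $f_\theta(x)=1/2+(1/2-c)\sin(\theta x)$, $\theta\in[0,1]$. In any countable decomposition, the parameters of one class are dense in an interval. That class shatters arbitrarily long, rapidly increasing sequences with a fixed margin. No rate is attainable, although the model is analytic in a single parameter.

The opposite behaviour occurs in an example adapted from \cite{bousquet}. Let $x$ be a finite list of event times in $[0,1]$. Put $f_\theta(x)=1-c$ if $\theta$ appears in the list, and $f_\theta(x)=c$ otherwise. After one positive answer only finitely many parameters remain, so there is no tree and the bound is attainable. Yet every infinite subfamily shatters arbitrarily large sets: take distinct parameters $\theta_\sigma$, and let $x_i$ list those with $\sigma_i=1$. Thus Proposition \ref{cont} fails without continuity, and countable unions cannot replace trees in general.

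\section{Discussion}
One exponent of each working model determines the best exponent of convergence of a DR estimator at fixed distributions. Away from the value 2, it also determines whether the efficiency bound can be attained. In this respect the PS and the OR play symmetric roles, and protection against misspecification costs nothing beyond the harder of the two single-model problems.

Several questions remain. The logarithmic window at $\alpha=2$ is not resolved. The lower bounds concern double robustness, so they leave room for faster rates when both models are assumed correct, or when the covariate density is assumed bounded. The exact exponent for $\alpha>2$ is proved with discrete covariate distributions. Finally, (\ref{est}) establishes existence only. We claim neither efficient computation nor uniform coverage for it.

\section{Appendix}
Below, $\|\cdot\|$ is the Euclidean norm for vectors and the total variation norm for signed measures. The constant $C$ may change from line to line.

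\subsection{Trees and approximating vectors}

\begin{lemma}\label{baire}
Suppose that $\cH$ has an $h$-tree, and let $\cX_0$ be the countable set of points in its queries. If $\cH=\bigcup_{r\ge1}\cH_r$, then $\sup_j\fat(2^{-j};\cH_r|_{\cX_0})/h(j)=\infty$ for some $r$.
\end{lemma}
\pf The branches form a compact metric space. It is covered by the sets of branches realized in $\cH_r$, $r\ge1$. By Baire's theorem, one of these sets is dense among the branches through some node. The corresponding $\cH_r$ gives every answer to every query below that node, and these queries have unbounded order. \eop

The next lemma is the counting argument of \cite{alon}. A \emph{cube of dimension $k$ and gap $\gamma$} in a set $V$ of vectors consists of $k$ coordinates and two values at each, at least $\gamma$ apart, such that all $2^k$ combinations occur in $V$.

\begin{lemma}\label{cube}
Let $V\subset\Gamma^N$, where $\Gamma\subset\mathbb R$ has at most $b\ge2$ elements. Suppose that any two members of $V$ differ by at least $\gamma$ in some coordinate. Put $\Lambda=\log_2(3Nb^2)$. If $\log_2|V|\ge k\Lambda^2+\Lambda$, then $V$ contains a cube of dimension $k$ and gap $\gamma$.
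\end{lemma}
\pf We show by induction on $t$ that $|V|\ge2^{t\Lambda}$ gives at least $2^t$ cubes, counting the empty one. This is clear for $t=0$. For $t\ge1$, form at least $|V|/3$ disjoint pairs. At least $|V|/(3Nb^2)$ of them are separated at the same coordinate by the same two values. This gives two subsets of size at least $2^{(t-1)\Lambda}$, each constant at that coordinate. A cube of either subset is a cube of $V$, and a cube of both yields a further cube by adding that coordinate. This completes the induction. Now take $t=\lceil k\Lambda\rceil$. Fewer than $(3Nb^2)^k\le2^t$ cubes have dimension less than $k$. \eop

We use the following result, which is Theorem B.1 of \cite{bousquet}. Suppose that in each round of an infinite game, player I moves in a Polish space and then player II moves in a countable set. Suppose that the set of plays won by II is coanalytic, and that each win of II is decided after finitely many rounds. Then either I has a winning strategy, or II has a universally measurable winning strategy.

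\medskip\noindent\textbf{Proof of Lemma \ref{nets}} The game below extends that of \cite{bousquet}. It has variable margins, and it has tags which force infinite branches to be realized inside $\cH$. The tags are an instance of unfolding, see \cite{kechris}.

\emph{Step 1: the game.} A real Borel function on a Polish space is continuous for some finer Polish topology with the same Borel sets \cite[Theorem 13.11]{kechris}. Apply this to $(\theta,x)\mapsto f_\theta(x)$. Let ``dist'' be a complete metric for the finer topology on $\Theta\times\cX$, and let $\zeta_1,\zeta_2,\dots$ be dense in it.

In round $k$, player I plays a query of order $k$ with rational thresholds. He also gives a positive integer tag to each point of his earlier queries. Player II replies with a sign vector. Lists of the wrong length are truncated or padded with ones. A parameter $\theta$ is \emph{consistent} with round $k$ if $f_\theta$ gives II's answer, and $\mathrm{dist}((\theta,x),\zeta_b)\le2^{-k}$ for each earlier point $x$ with tag $b$. Player II wins as soon as no $\theta$ is consistent with all rounds played. Existence of a consistent $\theta$ is an analytic condition on the moves, so the cited theorem applies.

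Suppose that I has a winning strategy. His queries form a tree indexed by II's answers. Along any branch, choose $\theta_k$ consistent with the first $k$ rounds. For each point $x$ on the branch, the tags make $(\theta_k,x)$ a Cauchy sequence. As the topology is finer than the product topology, its limit is $(\theta,x)$, where $\theta=\lim\theta_k$ does not depend on $x$. Thus $f_{\theta_k}(x)\to f_\theta(x)$, and $f_\theta$ gives all the answers on the branch. This would be an $h$-tree. Hence II has a universally measurable winning strategy, which we fix.

\emph{Step 2: records.} A \emph{record} $\pi$ consists of $k-1\ge0$ moves of I and the tags for round $k$, with every point replaced by an index $i$ that stands for $x_i$. The set $\Pi$ of records is countable. Write $k_\pi=k$, and let $n_\pi\ge2$ bound the indices in $\pi$. Given $x_1,\dots,x_{n_\pi}$, the strategy assigns a reply to each query of order $k_\pi$ played after $\pi$.

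Let $E_\pi(f)$ be the set of sequences for which $f$ does not give this reply to any query with points among $x_1,x_2,\dots$ and rational thresholds. It has the stated measurability and invariance. These sets cover all sequences. Otherwise, for $f=f_\theta$, player I could choose in every round tags that are correct for $\theta$, and a query to which $f$ gives II's reply. Then $\theta$ would remain consistent forever, and II would lose.

\emph{Step 3: the vectors.} Put $\gamma=2^{-j}$ and $\Gamma=\gamma\mathbb Z\cap[0,1]$. Consider the queries of order $k_\pi$ and margin $\gamma$ whose points have indices at most $n$ and whose thresholds are in $\Gamma$. Discard $z\in\Gamma^n$ if, for one of these queries, $z_i\ge s+\gamma$ at every pair $(x_i,s)$ with reply $+1$, and $z_i\le s-2\gamma$ at every pair with reply $-1$. Let $\cN_{\pi,j}$ be the first, in a fixed order, of the maximal subsets of the remaining vectors that are $3\gamma$-separated in the maximum norm. It is determined by finitely many replies, so it is universally measurable.

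The remaining vectors contain no cube of dimension $k_\pi h(j)$ and gap $3\gamma$. Indeed, thresholds $2\gamma$ above the lower values of such a cube would lead to one of its vectors being discarded. Lemma \ref{cube} now gives (a). On $E_\pi(f)$, the vector obtained by rounding each $f(x_i)$ down to $\Gamma$ is not discarded. It is therefore within $2\gamma$ of $\cN_{\pi,j}$, which gives (b). \eop

\noindent\textbf{Proof of Proposition \ref{cont}} By Lemma \ref{baire}, a countable union of classes with $\fat(2^{-j})=O(h(j))$ has no $h$-tree. Also, for countably many classes with finite $\fat(2^{-j})$, one gauge eventually dominates each of these sequences. Conversely, suppose that there is no $h$-tree. Fix a dense sequence in $\cX$, and let $\cH_\pi$ consist of the $f$ for which this sequence belongs to $E_\pi(f)$. These classes cover $\cH$. Suppose that $\cH_\pi$ shatters $k_\pi h(j)$ points with margin $2^{1-j}$. By continuity of the finitely many functions involved, it shatters as many points of the sequence, with rational thresholds and margin $2^{-j}$. This contradicts the definition of $E_\pi(f)$. Hence $\fat(2^{1-j};\cH_\pi)<k_\pi h(j)$, and both assertions follow. \eop

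\subsection{Double robustness}
In this section we condition on the covariates and treat the treated arm. The other arm is identical. Write $p_i=p(X_i)$ and
$$e_{i1}=c/p_i-\hat w_i,\qquad e_{i2}=m_1(X_i)-\hat m_i.$$
Given the earlier units, $R_{it}\in[-1,1]$ has mean $p_ie_{it}$. The next lemma only needs $p_i\in[c,1]$.

\begin{lemma}\label{forecast}
Put $\ell_u=\log(8n^2/\omega_u)$. With probability at least $1-1/n$, for all tests $u$ and $t=1,2$,
\begin{equation}\label{orth}
\Big|\sum_{i=1}^np_i\hat u_ie_{it}\Big|\le3(\|\hat u\|+n^{-1/2})\sqrt{\ell_u}.
\end{equation}
\end{lemma}
\pf Let $M_i=\sum_t\sum_u\omega_u\int W_{it}\,dG_n$, so that $M_0\le2$. For $|R|\le1$, convexity gives
$$e^{yR-y^2/2}\le e^{-y^2/2}(\cosh y+R\sinh y)\le1+R\psi(y).$$
The conditional mean of $M_i$ is therefore at most $M_{i-1}+p_i\sum_tU_{it}(\hat w_i,\hat m_i)e_{it}$. The last sum is nonpositive, by the fixed point property and because $(c/p_i,m_1(X_i))\in B$. So $M_i$ is a supermartingale. Define $M_i'$ in the same way, with $R_{it}-p_ie_{it}$ in place of $R_{it}$. It is a supermartingale by Hoeffding's lemma. Hence $M_n+M_n'\le4n$ with probability at least $1-1/n$.

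As in the method of mixtures of \cite{pena}, we use
$$\int e^{\lambda S-\lambda^2V/2}\,dG_n(\lambda)=(1+nV)^{-1/2}\exp\Big\{\frac{S^2}{2(V+1/n)}\Big\}$$
with $V=\|\hat u\|^2\le n$. On the above event, both $\sum_i\hat u_iR_{it}$ and $\sum_i\hat u_i(R_{it}-p_ie_{it})$ have square at most $2(V+1/n)\ell_u$. Subtracting them gives (\ref{orth}). \eop

Consider a test $u_i=z_i-q_2$, and let $m=(m_1(X_i))_{i\le n}$. Since $e_2=\hat u+m-z$, we have $\sum_ip_i\hat u_ie_{i2}\ge c\|\hat u\|^2-\|\hat u\|\|m-z\|$. Together with (\ref{orth}), this gives
\begin{equation}\label{norm}
\|\hat u\|+\|e_2\|\le C\big(\|m-z\|+\sqrt{\ell_u}\big).
\end{equation}
The same holds for the first coordinate, with $(c/p_i)_{i\le n}$ and $e_1$ in place of $m$ and $e_2$.

\begin{lemma}\label{bias}
Suppose that $p$ or $m_1$ equals a member $f$ of a listed model with gauge $h$. Let the covariate sequence lie in $E_\pi(f)$, and let $n\ge n_\pi$. On the event of Lemma \ref{forecast}, for $1\le j_0\le J\le\log_2n$,
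\begin{equation}\label{chain}
\Big|\sum_{i=1}^np_ie_{i1}e_{i2}\Big|\le C\Big\{h(j_0)\log^2n+\sqrt n\log n\sum_{j=j_0}^J2^{-j}\sqrt{h(j)}+n2^{-J}\Big\},
\end{equation}
where $C$ depends only on $c$, the listed model and $\pi$.
\end{lemma}
\pf Suppose that $f=m_1$, and take the approximations $z^j\in\cN_{\pi,j}$ of Lemma \ref{nets}. The tests (\ref{tests}) at level $j$ have $\ell_u\le Ch(j)\log^2n$. Decompose
$$e_2=(z^{j_0}-\hat m)+\sum_{j=j_0+1}^J(z^j-z^{j-1})+(m-z^J).$$
All terms but the last are tests. The first has norm at most $C\{2^{-j_0}\sqrt n+\sqrt{h(j_0)}\log n\}$ by (\ref{norm}), and $\|z^j-z^{j-1}\|\le9\cdot2^{-j}\sqrt n$. Apply (\ref{orth}) with $t=1$ to each of them. The last term contributes at most $3n2^{-J}$. If $f=p$, then $|(z^j)_i^*-c/p_i|\le3\cdot2^{-j}/c$. We decompose $e_1$ in the same way and use $t=2$. \eop

\subsection{Proof of Main Results}

\subsubsection{Proof of Theorem \ref{upper}}
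Let $\hat\xi_i=\hat m_i+D_i\hat w_i(Y_i-\hat m_i)/c$, and let $\xi_i$ be the same expression at the true values. Then $|\hat\xi_i-\xi_i|\le C(|e_{i1}|+|e_{i2}|)$. Given the covariates and the earlier units, $\hat\xi_i-\xi_i$ has mean $-p_ie_{i1}e_{i2}/c$.

The functions $\varphi_r$ are dense in $L^2(P_X)$ among functions with values in $[0,1]$. So (\ref{norm}) and the law of large numbers give $\|e_1\|^2+\|e_2\|^2=o_p(n)$. By boundedness the expectation is $o(n)$. The martingale part of $\sum_i(\hat\xi_i-\xi_i)$ therefore has variance $o(n)$, and
\begin{equation}\label{expand}
\sum_{i=1}^n(\hat\xi_i-\xi_i)=-\frac1c\sum_{i=1}^np_ie_{i1}e_{i2}+o_p(\sqrt n).
\end{equation}
Finitely many of the sets $E_\pi(f)$ have total probability arbitrarily close to 1. Thus (\ref{chain}) holds as an $O_p$ bound.

For (a), take $j_0=\lceil(\log_2n)/4\rceil$ and $J=\lfloor\log_2n\rfloor$. Then (\ref{chain}) is $O(\sqrt{n/\log n})$. Combining (\ref{expand}) for the two arms gives the expansion, and the central limit theorem gives the limit. Consistency of $\hat\Sigma$ follows from $\sum_i(\hat\xi_i-\xi_i)^2=o_p(n)$. For (b), take $j_0=1$ and $J=\lfloor(\log_2n)/a\rfloor$. For (c), take $j_0=1$ and the largest $J=J_n\le\log_2n$ with $h(J)\le\sqrt n$. Then $J_n\to\infty$, and $r_n=n^{-1/4}\log n+2^{-J_n}$ will do. \eop

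\subsubsection{Reduction to locally uniform bounds}
We pass from pointwise to locally uniform convergence by a category argument; see \cite{putter} for such arguments in statistics. For $f\in\cH$, a covariate law $Q$ and a function $g$ with values in $[c,1-c]$, let $P_{f,Q,g}$ have Bernoulli outcomes and
$$(p,m_1,m_0)=(f,g,1/2)\ \text{ in the PS case},\qquad(p,m_1,m_0)=(g,f,f_0)\ \text{ in the OR case}.$$
Here $f_0\in\cH$ is fixed. The pair $(Q,g)$ ranges over one of two Polish spaces $\Omega$. In the \emph{discrete} space, $Q$ and $g$ are defined on a countable set $\cX_0$, with the $\ell^1$ and product topologies. In the \emph{continuous} space, $Q$ has a density on $[0,1]^d$, and both the density and $g$ carry the $L^1$ topology. In both spaces, for fixed $f$, the law $P_{f,Q,g}$ is continuous in total variation and $\Delta$ is continuous.

\begin{lemma}\label{local}
Suppose that $T_n-\Delta=O_p(r_n)$ at all these laws. Then $\cH$ is a countable union of classes $\cH'$, each with a constant $K$ and a nonempty open set $O\subset\Omega$, such that
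\begin{equation}\label{unif}
P_{f,Q,g}^n(|T_n-\Delta|>Kr_n)\le1/20\qquad\text{for all }n,\ f\in\cH',\ (Q,g)\in O.
\end{equation}
\end{lemma}
\pf Fix $f$. By Fatou's lemma the probability is lower semicontinuous in $(Q,g)$. So the set on which the inequality holds for all $n$ is closed. These sets, for $K=1,2,\dots$, cover $\Omega$. By Baire's theorem one of them contains a nonempty member $O$ of a fixed countable base. Group the functions $f$ according to $(K,O)$. \eop

In the discrete space, $O$ contains a set of the following form. There are a finite set $A\subset\cX_0$, a law $Q_0$ and a function $g_0$ on $A$, a point $x_0\in A$, and $0<\varepsilon\le Q_0(x_0)$. The set consists of all $(Q,g)$ such that $g=g_0$ on $A$, and $Q$ arises from $Q_0$ by moving mass at most $\varepsilon$ away from $x_0$.

\begin{lemma}\label{product}
Let $n$ be sufficiently large in terms of $|A|$, let $1\le k\le n^3$ and let $\gamma\ge n^{-2}$. Suppose that $\fat(\gamma;\cH'|_{\cX_0})\ge k\log^3n$. Then there are a set $S\subset\cX_0\setminus A$ of $k$ points, one value at each point of $A$, and two values at least $\gamma$ apart at each point of $S$, with the following property. All values lie in $[c,1-c]$, and each of the $2^k$ resulting functions on $A\cup S$ is within $n^{-2}$ of a member of $\cH'$.
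\end{lemma}
\pf Take $2^N$ functions that shatter $N=\lceil k\log^3n\rceil$ points, and round them down to $c+n^{-2}\mathbb Z$. Any two still differ by at least $\gamma$ at one of these points. At least $2^N(n^2+1)^{-|A|}$ of them agree on $A$. Apply Lemma \ref{cube} to these, with $\Lambda=O(\log n)$. \eop

We call the $2^k$ functions \emph{ideal}. Replacing an ideal function by its neighbour in $\cH'$ changes the law of $n$ observations on $A\cup S$ by $O(1/n)$, and changes $\Delta$ by at most $n^{-2}$.

\subsubsection{Proof of Theorem \ref{lower}(a) and (b)}
Let $r_n\to0$ be attainable. We may assume that it is nonincreasing and that $r_n\ge n^{-1/2}$. Fix a countable $\cX_0$ and a class $\cH'$ of Lemma \ref{local}. We claim that for all large $n$,
\begin{equation}\label{claim}
\fat(r_n\log^3n;\cH'|_{\cX_0})<4n\log^3n,\qquad\fat(\sqrt{r_n};\cH'|_{\cX_0})<n^3\log^3n.
\end{equation}
The proof uses moment matching, as in \cite{zeng} for discrete covariates. If the first inequality fails, put $\gamma=r_n\log^3n$, $k=4n$ and $L=\lceil2\log_2n\rceil$. If the second fails, put $\gamma=\sqrt{r_n}$, $k=n^3$ and $L=1$. In both cases $\gamma/(L^2r_n)\to\infty$.

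Apply Lemma \ref{product}. At each $x\in S$, let $f$ take its two ideal values and let $g$ take the values $c$ and $1-c$. This gives two values $p^0<p^1$ of $p(x)$ and two values $m^0<m^1$ of $m_1(x)$. For $a,b\in\{0,1\}$ put $\nu_{ab}=(-1)^{a+b}/p^a$. Then
\begin{equation}\label{null}
\begin{split}
&\sum\nu_{ab}=\sum\nu_{ab}\,p^a=\sum\nu_{ab}\,p^am^b=0,\\
&\sum\nu_{ab}\,m^b=(1/p^0-1/p^1)(m^0-m^1)\le-(1-2c)\gamma.
\end{split}
\end{equation}
By Markov's inequality for polynomials, $|\chi'(0)|\le2L^2\max_{[0,1]}|\chi|$ for every polynomial $\chi$ of degree at most $L$. The Hahn--Banach theorem then gives a signed measure $\mu$ on $[0,1]$ with $\|\mu\|\le2L^2$, $\int t\,d\mu=1$, and $\int t^j\,d\mu=0$ for $2\le j\le L$. The measure $\nu\otimes\mu$ has total mass zero and norm at most $8L^2/c$. Normalize its positive and negative parts to probability measures $H_x^+$ and $H_x^-$.

Under the prior $H^\pm$, draw $(a,b,t)$ from $H_x^\pm$ independently for each $x\in S$. Use the values $(p^a,m^b)$ at $x$, and move mass $\varepsilon t/k$ from $x_0$ to $x$. All resulting pairs $(Q,g)$ lie in $O$.

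Fix the draws at all points of $S$ but one. The law of one observation is then
$$P_0+\frac{\varepsilon t}{k}(V_{ab}-V_0),$$
where $P_0$ is the law when $t=0$, and $V_{ab}$ and $V_0$ are the laws of an observation at $x$ and at $x_0$. Expand the $n$-fold product in powers of $t$, and integrate against $H_x^+-H_x^-$. The terms of degree 0 and 1 vanish by (\ref{null}), since $V_{ab}$ is linear in $(1,p^a,p^am^b)$. Those of degree $2,\dots,L$ vanish by the choice of $\mu$. The rest has norm at most $2\sum_{j>L}(2n/k)^j\le4(2n/k)^{L+1}$. Changing the prior at one point at a time, we find that the two mixture laws of the sample differ by at most $4k(2n/k)^{L+1}=O(1/n)$.

Under either prior, $\Delta$ is a constant plus $k$ independent terms, each bounded by $2/k$. Its standard deviation is thus at most $2/\sqrt k\le r_n$. By (\ref{null}), its two prior means differ by at least $\varepsilon c(1-2c)\gamma/(4L^2)$, which is of larger order than $r_n$. By (\ref{unif}) and Chebyshev's inequality, comparing $T_n$ with the midpoint of the means gives a test whose two error probabilities are at most $1/20+o(1)$. This is impossible for mixtures at distance $O(1/n)$, and (\ref{claim}) follows.

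For (a), suppose that $r_n=n^{-\kappa}$ is attainable, and let $\cX_0$ be the point set of the given tree. Take $n$ to be a large constant multiple of $2^{j/\kappa}j^{3/\kappa}$ in the first inequality of (\ref{claim}). Every $\cH'$ then has $\fat(2^{-j};\cH'|_{\cX_0})=O(h(j))$, contrary to Lemma \ref{baire}. For (b), let $n_j$ be the least $n\ge j$ with $\sqrt{r_n}\le2^{-j}$, and use a tree for the gauge $h(j)=n_j^4$. The second inequality gives the same contradiction. \eop

\subsubsection{Proof of Theorem \ref{lower}(c)}
Now the observations away from the shattered points may also be informative about $f$. We control this by conditioning on auxiliary samples, a device used in \cite{montanari}. We also use the following bound from \cite{mv}. For any class of functions with values in $[0,1]$ and any law $Q$, the logarithm of the $\rho$-covering number in $L^2(Q)$ is at most $C\,\fat(\rho/C)\log(2/\rho)$ for $0<\rho<1$, where $C$ is absolute.

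\emph{Step 1: a family of functions.} Suppose that $n^{-1/2}$ is attainable. Apply Lemma \ref{local} in the continuous space. By Lemma \ref{baire}, one class $\cH'$ has
$$a=\limsup_{\gamma\to0}\frac{\log\fat(\gamma;\cH')}{\log(1/\gamma)}>2.$$
We let $\gamma\to0$ along a sequence for which $\cH'$ shatters an even number $N$ of points with margin $\gamma$. If $a<\infty$, take $N=\gamma^{-a+o(1)}$ and $\rho=\gamma^{1-\delta}$, where $0<\delta<\min\{1,(a-2)/2\}$. If $a=\infty$, take $N\ge\gamma^{-5}$ and $\rho=1$. Put
$$n=\lceil\gamma^{-2}\log(1/\gamma)\rceil,\qquad J=\lceil n\rho^2\log n\rceil.$$
Then $nJ=o(N)$. Also, uniformly in $Q$, the class $\cH'$ is covered by $e^{o(N)}$ balls of radius $\rho$ in $L^2(Q)$.

Let $f_\sigma$ be the shattering functions. Choose $(Q_0,g_0)\in O$ and $\varepsilon\in(0,1/2)$ such that $O$ contains all pairs whose components are within $4\varepsilon$ of $Q_0$ and $g_0$ in $L^1$. Surround the $N$ points by disjoint relative balls on which the margin $\gamma/2$ persists. Make their union $E$ so small that its Lebesgue measure and $Q_0(E)$ are at most $\varepsilon$. Let $Q_1$ spread mass $1/N$ uniformly on each ball. Put $Q=(1-\varepsilon)Q_0(\cdot|E^c)+\varepsilon Q_1$, and let $v_\sigma=\sigma_i$ on ball $i$.

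A greedy choice gives $e^{N/10}$ sign vectors with zero sum, any two of which differ in at least $N/4$ places. Among them there is a set $\mathcal S$ of size at least $e^{N/20}$ whose functions lie in one ball of radius $\rho$ in $L^2(Q)$.

\emph{Step 2: the distributions.} For $f=f_\sigma$ and $v=v_{\sigma'}$ with $\sigma,\sigma'\in\mathcal S$, define a law as follows. Off $E$, use $Q$, $f$ and $g_0$. On $E$, use a small fixed $\lambda>0$ in one of two ways.

In the OR case, give the treated units covariate measure $\varepsilon Q_1/2$ and the untreated units covariate measure $\varepsilon(1+\lambda v)Q_1/2$. Let $\mathsf B_v$ be the law of an untreated observation in $E$, and put $\eta=\varepsilon/2$.

In the PS case, use the covariate measure $\varepsilon Q_1$ and put $m_1=1/2+c\lambda v/(2f)$. Let $\mathsf B_v$ be the law with $X\sim Q_1$, $D=1$ and $Y\sim\mathrm{Bernoulli}(1/2+\lambda v(X))$, and put $\eta=\varepsilon c/2$.

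In both cases (\ref{unif}) applies to this law, and the law equals $(1-\eta)\mathsf A_f+\eta\mathsf B_v$ for a probability measure $\mathsf A_f$ that does not depend on $v$. The Kullback--Leibler divergence is at most $C\rho^2$ between two laws $\mathsf A_f$, and at most $C$ between two laws $\mathsf B_v$. Write $\Delta(f,v)$ for the ATE. For distinct $\sigma,\sigma'$, with functions $f,v$ and $f',v'$ respectively, the contrast
\begin{equation}\label{contrast}
\Delta(f,v)-\Delta(f,v')-\Delta(f',v)+\Delta(f',v')
\end{equation}
equals $\eta\lambda\int(f-f')(v-v')\,dQ_1\ge\eta\lambda\gamma/2$ in the OR case. In the PS case it equals $\eta\lambda\int(1/f-1/f')(v-v')\,dQ_1\le-\eta\lambda\gamma/2$.

\emph{Step 3: conditioning.} Draw $\sigma$ uniformly from $\mathcal S$. Given $\sigma$, independently draw $Z\sim\mathsf A_{f_\sigma}^n$ and $V_1,\dots,V_J\sim\mathsf B_{v_\sigma}^n$. By the chain rule for mutual information,
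$$\sum_{j=1}^JI(Z;V_j|V_{<j})\le I(Z;\sigma)\le Cn\rho^2.$$
Fix $j$ for which the summand is at most $C/\log n$, and put $V=V_j$. Given $V_{<j}$, let $(\sigma',Z',V')$ be an independent copy of $(\sigma,Z,V)$. Since $I(\sigma;V_{<j})\le CnJ=o(N)$, Fano's inequality gives $P(\sigma'=\sigma)\to0$.

Let $T(Z,V)$ be $T_n$ applied to a sample whose $i$th observation is taken from $V$ with probability $\eta$, and from $Z$ otherwise. With independent choices in the four terms, form
$$T^*=T(Z,V)-T(Z,V')-T(Z',V)+T(Z',V').$$
Given $(\sigma,\sigma')$, each term is computed on an independent and identically distributed sample from the corresponding law. As $n^{-1/2}=o(\gamma)$, (\ref{unif}) shows that $T^*$ has the strict sign of (\ref{contrast}) with probability at least $4/5-o(1)$. On the other hand, Pinsker's inequality shows that the law of $(Z,V,Z',V')$ is within $o(1)$ of one in which the four are independent given $V_{<j}$, with $V$ and $V'$ identically distributed. Under that law $T^*$ is symmetric, so each strict sign has probability at most $1/2$. This is a contradiction. \eop

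\subsubsection{Proof of Theorem \ref{main}}
For a model with finite exponent, there are values $a$ arbitrarily close to that exponent for which it has no tree with gauge $\lceil2^{aj}\rceil$. List the models with such gauges and apply Theorem \ref{upper}(a) and (b). This gives the attainable exponents and the efficiency statement. If $0<\kappa\le1/2$ and $1/\kappa<\alpha(\cH)$, choose $a$ strictly between $1/\kappa$ and $\alpha(\cH)$. Then $\cH$ has a tree with gauge $\lceil2^{aj}\rceil$, and Theorem \ref{lower}(a) excludes $n^{-\kappa}$. The last assertion follows from Theorem \ref{upper}(c) and Theorem \ref{lower}(b). \eop

\subsubsection{Proof of Theorem \ref{learn}}
Suppose that $\cH$ has no tree with gauge $\lceil2^{aj}\rceil$. Compute the forecasts of Section~2.2 with $D_i=1$ and $p_i=1$. Let $\hat m_i(x)$ be the forecast for unit $i$ when $X_i$ is replaced by $x$, and put $\hat f=n^{-1}\sum_i\hat m_i(\cdot)$. By the Hewitt--Savage law, the event $E_\pi=E_\pi(f)$ is almost surely determined by $X_1,\dots,X_{n_\pi}$. For $i>n_\pi$, the covariate $X_i$ is independent of the pair formed by this event and the function $\hat m_i(\cdot)$. Convexity, Lemma \ref{forecast} and (\ref{norm}) give
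\begin{equation*}
\E\big[1_{E_\pi}\|\hat f-f\|_{L^2(P_X)}^2\big]\le\frac{n_\pi+\E[1_{E_\pi}\|e_2\|^2]}{n}\le C\Big(4^{-j}+\frac{2^{aj}\log^2n}{n}\Big),
\end{equation*}
where $C$ depends on $\pi$. Take $2^j$ of order $n^{1/(2+a)}$. The sets $E_\pi$ cover the sample space, so the error is $O_p(n^{-1/(2+a)}\log n)$. Hence $\tau(\cH)\ge1/\{2+\alpha(\cH)\}$.

Conversely, let $\hat f$ attain $n^{-\tau}$ with $0<\tau\le1/2$. We may assume that it takes values in $[0,1]$. Fix a countable $\cX_0$ and use Bernoulli responses. The loss $\|\hat f-f\|_{L^2(Q)}$ is continuous in $Q$, so Lemma \ref{local} holds for it with the same proof. Let $\cH'$ be one of the resulting classes. Put $\gamma=n^{-\tau}\log n$ and $k=\lceil n^{1-2\tau}\log n\rceil$, and suppose that $\fat(\gamma;\cH'|_{\cX_0})\ge k\log^3n$ for arbitrarily large $n$.

Apply Lemma \ref{product}, and let $\gamma_x\ge\gamma$ be the gap at $x\in S$. Move mass $c_1/(n\gamma_x^2)$ from $x_0$ to $x$, where $c_1=c(1-c)/2$. The total mass moved is $O(1/\log n)$, so it is eventually less than $\varepsilon$. Draw an ideal function uniformly. Changing it at one point gives a Kullback--Leibler divergence of at most $1/2$ between the laws of the sample. By Pinsker's inequality, the ideal value nearest to $\hat f(x)$ is wrong with probability at least $1/4$ at each $x\in S$. So with probability at least $1/8$, it is wrong at $k/8$ points or more. The squared loss is then at least $c_1k/(32n)$, which is of larger order than $n^{-2\tau}$. This contradicts the locally uniform bound.

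It follows that every $\cH'$ has $\fat(\gamma;\cH'|_{\cX_0})=O(\gamma^{-a})$ for each $a>1/\tau-2$. As $\cX_0$ was arbitrary, Lemma \ref{baire} gives $\alpha(\cH)\le1/\tau-2$. This proves the first assertion, and the others follow from Theorem \ref{main}. \eop

\end{document}
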